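# A Heavy-Ball Limit Theorem for a Spectral Conjugate Gradient Method with Slowly Vanishing Line Search Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the spectral conjugate gradient method of Jian, Yang, Jiang, Liu and Liu, the spectral parameter is one plus the relative error of the last line search. We ask what the method does when this error is switched off slowly. Suppose that the iterates tend to a minimizer at which the Hessian is positive definite and Hölder continuous. Suppose also that the errors keep one sign and decay slowly and regularly, for example like $k^{-\gamma}$ with $0<\gamma<1$. We prove that either the convergence is R-superlinear, or the steplengths and conjugate parameters converge to Polyak's optimal heavy-ball parameters for two eigenvalues of the Hessian. In particular, the asymptotic factor is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, without restarts or knowledge of the condition number $\kappa$. On convex quadratics, a three-step start-up followed by small enough errors selects the extreme eigenvalues, if both occur in the first gradient. The theorem fails for exact line search, and it fails if the spectral parameter is replaced by one.

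**Keywords:** unconstrained optimization; spectral conjugate gradient method; inexact line search; heavy-ball method; asymptotic convergence rate

## 1. Introduction

Consider the problem $\min\{f(x)\mid x\in R^n\}$, and write $g=\nabla f$ and $g_k=g(x_k)$. The spectral conjugate gradient method of Jian et al. [1] (JYJLL for short) is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1},\tag{1}$$

where

$$\theta_k=1+|\ell_k|,\qquad \ell_k=\frac{g_k^Td_{k-1}}{-g_{k-1}^Td_{k-1}},\tag{2}$$

$$\beta_k=\frac{\|g_k\|^2-(g_k^Td_{k-1})^2/\|d_{k-1}\|^2}{\max\{\|g_{k-1}\|^2,\ d_{k-1}^T(g_k-g_{k-1})\}}.\tag{3}$$

Reference [1] proves descent for every line search, and $\liminf\|g_k\|=0$ for the Wolfe line search under standard assumptions. The number $\ell_k$ is the signed relative error of the line search. If all $\ell_k$ vanish, (1)–(3) is the Fletcher–Reeves (FR) method [2]. What happens if $\ell_k$ only tends to zero?

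One would expect the local behaviour of FR, which can be poor. Crowder and Wolfe [3] and Powell [4] showed that, without restarts, conjugate gradients usually converge only linearly on a quadratic if the initial direction is not $-g$. Powell [5] observed that the factor of FR can be arbitrarily close to one. The known remedies include restarts [6] and accelerated gradient steps [7]. Das Gupta et al. [8] gave nonasymptotic bounds for FR, and judged inexact searches unlikely to improve them.

The natural benchmark is Polyak's heavy-ball method [9]. For a spectrum in $[\lambda_-,\lambda_+]$, it has asymptotic factor $\rho$ when run with steplength $\alpha$ and momentum $\rho^2$, where

$$\alpha=\frac4{(\sqrt{\lambda_+}+\sqrt{\lambda_-})^2},\qquad \rho=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}}.\tag{4}$$

Adaptive versions use the optimal value of a quadratic [10] or estimate $\rho$ from residuals [11].

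We show that JYJLL finds the values (4) by itself, for two eigenvalues of the Hessian, unless it converges R-superlinearly. This requires a smooth nondegenerate minimizer and slowly vanishing errors of one sign (Assumption 1). The closest model for the result is Akaike's two-eigenvalue limit theorem for steepest descent on quadratics [12]. Recent asymptotic results treat restarted two-step conjugate gradients [13] and the Barzilai–Borwein method, whose sharp factor is $(\kappa-1)/(\kappa+1)$ [14]. We know of no published limit theorem of Akaike's kind for an unrestarted nonlinear conjugate gradient method.

Several tools are borrowed. The normalization of $d_k$ comes from Dai and Yuan [15]. The quantities in Lemma 4 are modelled on the Uhlenbeck-type integrals of discrete integrable systems [16]. The inequality in the proof of Theorem 1 is a form of the Shisha–Mond inequality [17]. Correcting a Lyapunov function by a telescoping term is a standard averaging device.

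## 2. Algorithm and the Descent Property

The following is one concrete line search covered by our analysis.

**Algorithm 1: JYJLL with a prescribed error**

- **Step 0.** Choose $x_1$ and $\sigma\in(0,1)$. Put $\tau_j=\sigma j^{-1/2}$, $d_1=-g_1$ and $k=1$.
- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Take the least $\alpha_k>0$ with $g(x_k+\alpha_kd_k)^Td_k=\tau_{k+1}g_k^Td_k$, so that $\ell_{k+1}=-\tau_{k+1}$.
- **Step 3.** Compute $x_{k+1}$ and $d_{k+1}$ by (1)–(3), increase $k$, and return to Step 1.

We consider runs with $g_k\ne0$ for all $k$. Put

$$q_k=\frac{-g_k^Td_k}{\|g_k\|^2},\qquad p_k=\frac{d_k}{-g_k^Td_k},\qquad Q_k=\|g_k\|^2\|p_{k-1}\|^2,$$

$$s_k=1-\ell_k^2/Q_k,\qquad m_k=\max\{1/q_{k-1},\,1+\ell_k\}.$$

Then $g_k^Tp_k=-1$, $g_k^Tp_{k-1}=\ell_k$ and $0\le s_k\le1$.

**Lemma 1.** *For arbitrary steplengths, $q_k\ge1$, and $q_k\ge1+|\ell_k|$ if $\ell_k<0$. Moreover,*

$$p_k=r_kp_{k-1}-(1+r_k\ell_k)\frac{g_k}{\|g_k\|^2},\qquad r_k=\frac{s_k}{m_k\theta_k-s_k\ell_k}\in[0,1],\tag{5}$$

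$$\|p_k\|^2=r_k^2s_k\|p_{k-1}\|^2+\|g_k\|^{-2}.\tag{6}$$

**Proof.** We have $q_1=1$. If $q_{k-1}\ge1$, then (3) gives $\beta_kd_{k-1}=(s_k/m_k)\|g_k\|^2p_{k-1}$. Hence $q_k=\theta_k-s_k\ell_k/m_k$. The bounds on $q_k$ follow, because $m_k>0$ always and $m_k\ge1$ when $\ell_k\ge0$. Dividing $d_k$ by $q_k\|g_k\|^2$ gives (5), and $r_k\le1$ because $m_k\theta_k\ge s_k(1+\ell_k)$. Splitting $p_k$ along $g_k$ and $g_k^\perp$ gives (6). □

## 3. Convergence Analysis

Lemmas 2–9 and Theorem 1 concern any run of (1)–(3) with the following properties.

**Assumption 1.**

(H1) *$x_k\to x^*$, where $g(x^*)=0$ and $f$ is $C^2$ near $x^*$. The matrix $A=\nabla^2f(x^*)$ has extreme eigenvalues $0<\mu\le L$, and $\|\nabla^2f(x)-A\|=O(\|x-x^*\|^\nu)$ for some $\nu>0$.*

(H2) *$\ell_k/\tau_k\to\varsigma\in\{1,-1\}$, where $\tau_k>0$, $\tau_k\to0$ and $1/\tau_{k+1}-1/\tau_k\to0$.*

It follows that $k\tau_k\to\infty$ and $\tau_{k+1}/\tau_k=1+o(\tau_k)$. Also, $\tau_j/\tau_k\to1$ uniformly for $0\le j-k\le2/\tau_k$. The letters $c$ and $C$ denote positive constants.

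Let $\xi_k=\tau_k^2+\max_{|j-k|\le1}|\ell_j-\varsigma\tau_k|=o(\tau_k)$. Lemma 1 gives $1/q_{k-1}\le1+\ell_{k-1}+\ell_{k-1}^2$, so $m_k=1+\ell_k+O(\xi_k)$. The denominator of $r_k$ is therefore $1+\tau_k+(1-s_k)\ell_k+O(\xi_k)$, and

$$r_k\le1-\tau_k+O(\xi_k),\qquad r_k=1-\tau_k+O(\xi_k+1-s_k).\tag{7}$$

Thus an error of either sign damps the previous direction.

For large $k$, let $A_k$ be the mean of $\nabla^2f$ over $[x_k,x_{k+1}]$, and let $\eta_k=\|A_k-A\|$. With $h_k=\alpha_kq_k\|g_k\|^2$, we have

$$g_{k+1}=g_k+h_kA_kp_k,\qquad h_k\,p_k^TA_kp_k=1+\ell_{k+1}.\tag{8}$$

**Lemma 2.** *$\eta_k=O(k^{-j})$ for every $j$.*

**Proof.** Put $\Delta_k=f(x_k)-f(x^*)$. For large $k$, we have $\|g_k\|^2\ge\mu\Delta_k$, and Taylor's formula with (8) gives

$$\Delta_k-\Delta_{k+1}=(\tfrac12+o(1))h_k\ge\frac1{3L\|p_k\|^2}.$$

By (6) and (7), the numbers $a_k=\tau_k\Delta_k\|p_k\|^2$ eventually satisfy $a_k\le(1-\tau_k/2)a_{k-1}+\tau_k/\mu$. So they are bounded, and $\Delta_{k+1}\le(1-c\tau_k)\Delta_k$. Since $k\tau_k\to\infty$, $\Delta_k$ decays faster than every power of $k$. By (H1), so does $\eta_k$. □

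Hence $\varepsilon_k:=(\xi_k+\eta_k)/\tau_k\to0$. The one-step estimates below need only that $\varepsilon_k$ is small. Their constants depend only on $A$, and on $\delta$ where it appears.

We now introduce quantities that exact FR steps on a quadratic conserve, and compute their drift. For a pair of vectors $(g,p)$, put

$$Q=\|g\|^2\|p\|^2,\qquad w=\|g\|^2p^TAp,\qquad \mathcal J(g,p;t)=w-t\,g^TAp.$$

A subscript $k$ means evaluation at $(g_k,p_{k-1})$, or equivalently at the *state* $z_k=(g_k/\|g_k\|,\ \|g_k\|p_{k-1})$. Let $J_k=\mathcal J(g_k,p_{k-1};1+\ell_k)$.

Note that $\mu Q_k\le w_k\le LQ_k$ and $|J_k-w_k|\le2L\sqrt{Q_k}$. In particular, $J_k\le-\delta<0$ confines $Q_k$ to a compact subset of $(0,\infty)$.

**Lemma 3.** *The sequences $Q_k$ and $J_k$ are bounded, $\tau_k/\sqrt{Q_k}\le2$ for large $k$, and*

$$J_{k+1}=J_k-\tau_k\Big[w_k+J_k+O\big(\varepsilon_k(1+Q_k)+\tau_k/\sqrt{Q_k}\big)\Big].\tag{9}$$

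**Proof.** Write $\gamma_k=1+r_k\ell_k$. Factoring differences of squares in (8) and (5) gives

$$(\|g_{k+1}\|^2-\|g_k\|^2)\,p_k^TA_kp_k=(1+\ell_{k+1})(g_{k+1}+g_k)^TA_kp_k,$$

$$\|g_k\|^2(p_k^TAp_k-r_k^2p_{k-1}^TAp_{k-1})=-\gamma_k\,g_k^TA(p_k+r_kp_{k-1}).$$

By (6) and (8), $\|g_k\|^2\|p_k\|^2\le1+Q_k$ and $Q_{k+1}=O(1+Q_k)$. Therefore

$$\begin{aligned}J_{k+1}&=\mathcal J(g_k,p_k;-1-\ell_{k+1})+O(\eta_k(1+Q_k)),\\ \mathcal J(g_k,p_k;-\gamma_k)&=\mathcal J(g_k,r_kp_{k-1};\gamma_k).\end{aligned}\tag{10}$$

The last expression equals

$$J_k-(1-r_k)\big[(1+r_k)w_k-(1+(1+r_k)\ell_k)\,g_k^TAp_{k-1}\big].$$

By (7), this is $J_k-\tau_k(w_k+J_k)+O((\xi_k+1-s_k)(Q_k+\sqrt{Q_k}))$. Replacing $1+\ell_{k+1}$ by $\gamma_k$ in (10) costs $O((\xi_k+\tau_k(1-s_k))(1+\sqrt{Q_k}))$. Now

$$1-s_k=\ell_k^2/Q_k\le|\ell_k|/\sqrt{Q_k}\le1.$$

This proves (9) and the bound on $\tau_k/\sqrt{Q_k}$.

By (9), $J_{k+1}\le J_k$ when $Q_k$ exceeds a fixed constant, and $J_{k+1}\le C$ otherwise. So $J_k$ is bounded above, which bounds $Q_k$ and then $|J_k|$. □

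Next, use coordinates $g^i,p^i$ in an orthonormal eigenbasis of $A$ with eigenvalues $\lambda_i$, and put $M_{ij}=g^ip^j-g^jp^i$. For an eigenvalue $\lambda$ with index set $\mathcal I$ and eigenprojector $P$, define

$$H=\|p\|^2\|Pg\|^2+\sum_{i\in\mathcal I,\,j\notin\mathcal I}\frac{\lambda M_{ij}^2}{\lambda_j-\lambda},\qquad \mathcal F(g,p;t)=H+(1-t)g^TPp,$$

$$Y=\|p\|^2\|Pg\|^2+\|g\|^2\|Pp\|^2,\qquad F_k=\mathcal F(g_k,p_{k-1};\ell_k).$$

We add a superscript $\lambda$ when needed. The number $Y$ measures the part of the state in this eigenspace, and

$$\sum_{i\in\mathcal I}\sum_{j=1}^nM_{ij}^2=Y-2(g^Tp)(g^TPp).\tag{11}$$

**Lemma 4.** *If $J_k\le-\delta<0$, then $H_k$ and $F_k$ are $O(Y_k)$, and*

$$F_{k+1}=(1-\tau_k)F_k-\tau_kH_k+O(\varepsilon_k\tau_kY_k+\eta_k).\tag{12}$$

**Proof.** The first claim follows from (11) and $|g^TPp|\le Y/(2\sqrt Q)$.

Let $\tilde g=g+hAp$, where $g^Tp=-1$ and $\tilde g^Tp=t$. Then $\tilde M_{ij}-M_{ij}=h(\lambda_i-\lambda_j)p^ip^j$. So the sum in $H$ changes by

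$$-h\lambda\sum_{i\in\mathcal I,\,j\notin\mathcal I}p^ip^j(M_{ij}+\tilde M_{ij})=-\sum_{i\in\mathcal I}(\tilde g^i-g^i)\big[(\tilde g^i+g^i)\|p\|^2+(1-t)p^i\big].$$

Here we added the terms with $j\in\mathcal I$, which cancel by antisymmetry. Hence $\mathcal F(\tilde g,p;t)=\mathcal F(g,p;t)$, and (8) gives $F_{k+1}=\mathcal F(g_k,p_k;\ell_{k+1})+O(\eta_k)$.

Passing from $r_kp_{k-1}$ to $p_k$ leaves every $M_{ij}$ unchanged. It raises $\|p\|^2$ by $\gamma_k(1-r_k\ell_k)/\|g_k\|^2$, and it lowers $g^TPp$ by $\gamma_k\|Pg_k\|^2/\|g_k\|^2$. Thus

$$\mathcal F(g_k,p_k;r_k\ell_k)=r_k^2H_k+r_k(1-r_k\ell_k)g_k^TPp_{k-1}.$$

Since $Q_k$ is bounded below, $r_k=1-\tau_k+O(\xi_k)$ and $\ell_{k+1}-r_k\ell_k=O(\xi_k)$. This gives (12). □

The terms $M_{ij}^2$ cancel in

$$K_k:=\sum_\lambda F_k^\lambda/\lambda=\|p_{k-1}\|^2g_k^TA^{-1}g_k+(1-\ell_k)g_k^TA^{-1}p_{k-1}.$$

Let $\zeta_k=(J_k,K_k,w_k,Q_k)$. Let $\mathcal P$ be the finite set of points

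$$(-\omega,\ -\omega/\lambda_0^2,\ \omega,\ \omega/\lambda_0),\qquad \omega=\tfrac14(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2,\quad\lambda_0=\sqrt{\lambda_-\lambda_+},$$

where $\lambda_-<\lambda_+$ are eigenvalues of $A$. The first two coordinates determine the pair.

For $z=(g,p)$ with $\|g\|=1$ and $g^Tp=0$, define $J(z)$ and $\zeta(z)$ by the same formulas with $\ell=0$. An exact FR step for the matrix $A$ is

$$p_+=p-g,\qquad g_+=g+\frac{Ap_+}{p_+^TAp_+},\qquad Tz=(g_+/\|g_+\|,\ \|g_+\|p_+).$$

The next lemma is the central inequality.

**Lemma 5.** *If $J(z)<0$, then $g_+\ne0$, $J(Tz)=J(z)$, and*

$$D(z):=\frac{w(Tz)}{|J(z)|}-1-\frac12\log\frac{Q(Tz)}{Q(z)}\ge0.$$

*If $D(z)=D(Tz)=0$, then $\zeta(Tz)\in\mathcal P$.*

**Proof.** The identities (10) give $(p_+^TAp_+)\,g^Tg_+=\mathcal J(g,p_+;-1)=J(z)$, so $g_+\neq0$. They also give $J(Tz)=J(z)$.

We have $g_+\perp p_+$, and the component of $g$ orthogonal to $p_+$ has squared norm $Q(z)/(1+Q(z))$. Since $Q(Tz)=\|g_+\|^2(1+Q(z))$, the Cauchy–Schwarz inequality yields

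$$|J(z)|\le w(Tz)\sqrt{Q(z)/Q(Tz)}.$$

Together with $t-1\ge\log t$, this gives $D(z)\ge0$. Equality forces $w(Tz)=|J(z)|$, $Q(Tz)=Q(z)$ and $g_+\in\Pi:=\operatorname{span}\{g,p\}$.

Suppose that $D(z)=D(Tz)=0$, and write $Tz=(g',p')$ and $\omega=|J(z)|$. Then $g',p'$ span $\Pi$, and both $Ap'$ and $A(p'-g')$ lie in $\Pi$. So $\Pi$ is invariant under $A$.

The vectors $p'$ and $p'-g'$ have the same Rayleigh quotient $\lambda_0:=\omega/Q(Tz)$. Also, $g'^TAp'=w(Tz)-J(Tz)=2\omega$. Expanding $(p'-g')^TA(p'-g')=\omega+\lambda_0$ gives $g'^TAg'=\lambda_0+4\omega$. In the basis $g',\,p'/\|p'\|$, the restriction of $A$ to $\Pi$ is therefore

$$\begin{pmatrix}\lambda_0+4\omega&2\sqrt{\lambda_0\omega}\\2\sqrt{\lambda_0\omega}&\lambda_0\end{pmatrix}.$$

Its eigenvalues satisfy $\lambda_-\lambda_+=\lambda_0^2$ and $(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2=4\omega$. Inverting it gives $K(Tz)=-\omega/\lambda_0^2$. □

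When $J_k<0$, put

$$V_k=\log|J_k|+\tau_k\big(w_k/|J_k|-\tfrac12\log Q_k\big).$$

**Lemma 6.** *Fix $\delta>0$, and suppose that $J_k\le-\delta$. As $\varepsilon_k,\varepsilon_{k+1},\varepsilon_{k+2}\to0$,*

$$V_{k+2}-V_k\ge\begin{cases}(c-o(1))\tau_k,&\text{if }\operatorname{dist}(\zeta_{k+1},\mathcal P)\ge\delta,\\-o(\tau_k),&\text{always}.\end{cases}\tag{13}$$

*Let $\mathcal B\subset(-\infty,0)$ be a nondegenerate compact interval containing no first coordinate of a point of $\mathcal P$. While $\varepsilon_k$ stays below a threshold depending only on $A$ and $\mathcal B$, the sequence $J_k$ cannot cross $\mathcal B$ upwards.*

**Proof.** Take any sequence of such instances, possibly from different runs. Along a subsequence, $z_k\to z$ with $J(z)\le-\delta$. By (5), (7) and (8), $z_{k+1}\to Tz$ and $z_{k+2}\to T^2z$. Also, $\tau_{k+1}/\tau_k\to1$ and $\tau_{k+2}/\tau_k\to1$.

By (9), $(\log|J_{k+1}|-\log|J_k|)/\tau_k\to w(z)/|J(z)|-1$, and similarly at the next step. Hence

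$$(V_{k+2}-V_k)/\tau_k\to D(z)+D(Tz).$$

By Lemma 5, this limit is nonnegative. It has a positive minimum on the compact set where $J(z)\le-\delta$ and $\operatorname{dist}(\zeta(Tz),\mathcal P)\ge\delta$. This proves (13).

In and below $\mathcal B$, the increments of $J_k$ are $O(\tau_k)$. An upward crossing would thus contain a stretch inside $\mathcal B$ that runs from near its left end to near its right end. Along this stretch, $V_k=\log|J_k|+O(\tau_k)$ would fall by a fixed amount. But (13) gives $V_{k+2}\ge V_k$ there. □

**Lemma 7.** *$J_k$ tends to a limit $J_\infty\le0$. If $J_\infty=0$, then $\|g_k\|^{1/k}\to0$. If $J_\infty<0$, there is $\zeta^*\in\mathcal P$ such that, for every $\delta>0$,*

$$\tau_k\cdot\#\{j\in[k,k+1/\tau_k]:\ \|\zeta_j-\zeta^*\|\ge\delta\}\to0.\tag{14}$$

**Proof.** If $J_k\ge\delta>0$ and $k$ is large, then $Q_k$ is bounded below, and (9) gives $J_{k+1}\le J_k-\delta\tau_k/2$. Since $\sum\tau_k=\infty$ and the increments tend to zero, $\limsup J_k\le0$. If $J_k$ did not converge, it would cross some interval $\mathcal B$ as in Lemma 6 upwards infinitely often. So it converges.

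*Case $J_\infty=0$.* Let $R_N$ be the mean of $\log(1+1/Q_k)$ over $2\le k\le N$. By (6) and (7),

$$\|p_k\|^2/\|p_{k-1}\|^2=(1+o(1))(1+1/Q_k).$$

Since $\|g_N\|\le C/\|p_N\|$, it suffices to prove that $R_N\to\infty$.

Suppose that $R_N$ is bounded along a subsequence. Along it, the proportion of $k\le N$ with $Q_k\le\delta$ is at most $C/\log(1+1/\delta)$, for each $\delta>0$. So the mean of the bounded numbers $\tau_k/\sqrt{Q_k}$ tends to zero. Summation by parts and (H2) show that the mean of $(J_{k+1}-J_k)/\tau_k$ also tends to zero. By (9), so does the mean of $w_k$, and hence that of $Q_k$. Jensen's inequality now gives $R_N\to\infty$ along the subsequence, a contradiction.

*Case $J_\infty<0$.* Now $V_k$ converges. Fix $t\in(0,1]$ and a small $\delta>0$, and sum (13) over $[k,k+t/\tau_k]$. The left side telescopes to $o(1)$. So the proportion of indices in this window with $\operatorname{dist}(\zeta_j,\mathcal P)\ge\delta$ tends to zero.

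By (12), $K_j$ varies by $O(t)$ in the window. As $t$ and $\delta$ are arbitrary, $K_k$ approaches the finite set of second coordinates of $\mathcal P$. Its increments tend to zero, so it converges. The limits of $J_k$ and $K_k$ single out one point $\zeta^*$, and (14) follows. □

It remains to exclude rare excursions away from $\zeta^*$. Call $\lambda$ a *top* eigenvalue if $Y_k^{\lambda'}\to0$ for all eigenvalues $\lambda'>\lambda$, and then put $G_k=F_k^\lambda$. Call it a *bottom* eigenvalue if this holds for all $\lambda'<\lambda$, and then put $G_k=-F_k^\lambda$.

**Lemma 8.** *Let $\mu<L$, and let $\lambda$ be a top or bottom eigenvalue. If $J_k\le-\delta<0$ and $k$ is large, then*

$$G_{k+1}\ge(1-\tau_k)G_k+c\tau_kY_k-C\eta_k.\tag{15}$$

*For a quadratic $f$, with $\lambda=L$ (top) or $\lambda=\mu$ (bottom), it is enough that $J_k\le-\delta$ and that $\varepsilon_k$ is below a threshold depending on $A$ and $\delta$.*

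**Proof.** By (5) and (8), the block $\Omega_k=(M_{ij})_{i,j\in\mathcal I}$ satisfies $\Omega_{k+1}=r_k\Omega_k+O(\eta_k)$. So $\Omega_k\to0$ by (7). Also $\|\Omega_k\|=O(Y_k)$, so this block contributes $o(Y_k)$ to (11). Another eigenvalue $\lambda'$ contributes $O(Y_kY_k^{\lambda'})$.

In the top case, the terms of (11) with $\lambda_j<\lambda$ therefore sum to $(1+o(1))Y_k$, and the others sum to $o(Y_k)$. For $\lambda_j<\lambda$, we have $\lambda/(\lambda_j-\lambda)\le-L/(L-\mu)$. Since $\|p\|^2\|Pg\|^2\le Y$, we obtain

$$-H_k\ge\Big(\frac\mu{L-\mu}-o(1)\Big)Y_k.$$

In the bottom case, $\lambda/(\lambda_j-\lambda)\ge\mu/(L-\mu)$ for $\lambda_j>\lambda$, which gives the same lower bound for $H_k$. Now (12) gives (15).

For a quadratic, $\eta_k=0$, and $\Omega_k=0$ because $p_1$ is parallel to $g_1$. If $\lambda$ is also extreme, the term $o(1)$ above is $O(\tau_k)$. □

When $J_\infty<0$, we have $s_k,r_k,m_k,q_k\to1$. So (3), (6) and (8) give

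$$\frac{\|g_{k+1}\|^2}{\|g_k\|^2}=\beta_{k+1}+o(1)=\frac{Q_{k+1}}{1+Q_k}+o(1),\qquad\alpha_k=\frac{Q_{k+1}}{(1+Q_k)w_{k+1}}+o(1).\tag{16}$$

Let $\lambda_\pm$ be the pair of $\zeta^*$. At $\zeta^*$, the two right-hand fractions equal the numbers $\rho^2$ and $\alpha$ of (4).

**Lemma 9.** *Let $J_\infty<0$, and let $\lambda\notin[\lambda_-,\lambda_+]$ be a top or bottom eigenvalue. Then $Y_k^\lambda\to0$. If $f$ is quadratic, then also $G_k\le0$ for all large $k$.*

**Proof.** Let $y_j$ be the pair obtained by applying $P$ to both components of $z_j$. Then $\|y_j\|^2$ is comparable to $Y_j$. By (5) and (8), $y_{j+1}=S_jy_j+O(\eta_j)$ for a $2\times2$ matrix $S_j$. By (16), if $j$ is large and $\zeta_j,\zeta_{j+1}$ are near $\zeta^*$, then $S_j$ is near

$$S=\begin{pmatrix}(1-\alpha\lambda)/\rho&\alpha\lambda/\rho\\-\rho&\rho\end{pmatrix}.$$

We have $\det S=1$. Since $\alpha\lambda_\pm=(1\pm\rho)^2$, we also have $|\operatorname{tr}S|>2$. Hence $S^N+S^{-N}=t_NI$ with $|t_N|\to\infty$.

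Suppose that $G_k>k^{-2}$ for some large $k$, or just that $G_k>0$ if $f$ is quadratic. Put $k'=k+\lceil1/\tau_k\rceil$. On $[k,k')$, the product of the factors $1-\tau_j$ exceeds $1/3$, and $\sum\eta_j=o(G_k)$ by Lemma 2. So (15) gives $G_j\ge G_k/4$ there, and hence $\|y_j\|^2\ge cG_k$.

Fix $N$. By (14), for large $k$ at least half of the indices $j\in[k,k')$ satisfy $[j-N,j+N]\subset[k,k')$ and

$$\|y_{j+N}+y_{j-N}\|\ge\tfrac12|t_N|\,\|y_j\|.$$

Consequently, $\sum_{k\le j<k'}\tau_jY_j\ge c\,t_N^2G_k$, with $c$ independent of $N$. If $N$ was chosen large enough, (15) gives $G_{k'}\ge2G_k$. The argument can be repeated from $k'$, which contradicts the boundedness of $G_k$. So eventually $G_k\le k^{-2}$, and $G_k\le0$ in the quadratic case.

On the other hand, (15), Lemma 2 and $k\tau_k\to\infty$ give $G_k\ge-Ck^{-2}$ by induction. Then (15) yields $\tau_kY_k=O(k^{-2})$, so $Y_k\to0$. □

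**Theorem 1.** *Under Assumption 1, one of the following holds.*

(a) *$\|x_k-x^*\|^{1/k}\to0$.*

(b) *There are eigenvalues $\lambda_-<\lambda_+$ of $A$ such that, with $\alpha$ and $\rho$ as in (4),*

$$\alpha_k\to\alpha,\qquad\beta_k\to\rho^2,\qquad\|g_{k+1}\|/\|g_k\|\to\rho.$$

*In both cases, with $\kappa=L/\mu$,*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{17}$$

**Proof.** The norms $\|g_k\|$ and $\|x_k-x^*\|$ are comparable. So Lemma 7 gives (a) if $J_\infty=0$.

Let $J_\infty<0$. Apply Lemma 9 to the eigenvalues above $\lambda_+$ in decreasing order, and to those below $\lambda_-$ in increasing order. Then every limit point $(g,p)$ of $z_k$ has both components in the spectral subspace of $[\lambda_-,\lambda_+]$. It also satisfies $g^Tp=0$ and $J=-\omega$.

For $t\in[\lambda_-,\lambda_+]$, we have $(t-\lambda_0)^2-4\omega t=(t-\lambda_-)(t-\lambda_+)\le0$. Hence

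$$w+\omega=g^T(A-\lambda_0I)p\le\|(A-\lambda_0I)p\|\le2\sqrt{\omega w}.$$

This forces $w=\omega$ and equality throughout. So $(A-\lambda_0I)p$ is parallel to $g$ and thus orthogonal to $p$, which means $Q=\omega/\lambda_0$.

Therefore $w_k\to\omega$ and $Q_k\to\omega/\lambda_0$, and (16) gives (b). Finally, (17) holds because $\lambda_+/\lambda_-\le\kappa$. □

**Corollary 1.** *Let $\Lambda=\{x\mid f(x)\le f(x_1)\}$ be bounded, and let $g$ be $L_0$-Lipschitz near $\Lambda$. Suppose that $\Lambda$ contains only one stationary point $x^*$, and that $f$ is as in (H1) near $x^*$. Then Algorithm 1 either stops at $x^*$ or satisfies the conclusions of Theorem 1.*

**Proof.** The slope $g(x_k+hp_k)^Tp_k$ is below $-\tau_{k+1}$ for $0\le h<h_k$. So the step is finite and stays in $\Lambda$. The slope is also at most $-1+L_0h\|p_k\|^2$. Hence $f$ decreases by at least $(1-\sigma^2)/(2L_0\|p_k\|^2)$, and $\sum\|p_k\|^{-2}<\infty$.

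By (6), $\|p_k\|^2\le\sum_{i\le k}\|g_i\|^{-2}$. As in [1,15], it follows that $\liminf\|g_k\|=0$. Since $f(x_k)$ decreases and $x^*$ is the unique minimizer, $x_k\to x^*$. Thus Assumption 1 holds. □

## 4. Results on Test Functions

We replace numerical experiments by two proved statements. The first identifies the pair on quadratics and shows that (17) is attained for every $A$ with $\mu<L$.

**Theorem 2.** *Let $f$ be a strictly convex quadratic with $\mu<L$, and let $g_1$ have nonzero components in both extreme eigenspaces. Take the first and third steps exact, and take $\alpha_2>0$ sufficiently small. Then let $\ell_k=\varsigma(k+k_0)^{-1/2}$ for $k\ge5$, with $\varsigma=\pm1$ fixed and $k_0$ sufficiently large. Then case (b) of Theorem 1 holds with $(\lambda_-,\lambda_+)=(\mu,L)$.*

**Proof.** We have $\mathcal J(g_1,p_1;-1)=\mathcal F(g_1,p_1;0)=0$. So the exact first step gives $J_2=F_2^\lambda=0$. Also $g_2\ne0$, because $g_1$ is not an eigenvector.

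Consider first $\alpha_2=0$. Then $g_3=g_2$ and $\ell_3=-1$, and (5) gives

$$p_3=rp_1-g_2/\|g_2\|^2,\qquad r=s_3/(2+s_3)\in(0,1).$$

If all later steps are exact, they conserve the values of $J$ and $F^\lambda$ at $(g_2,rp_1)$. These values are

$$J=-r(1-r)w_2,\qquad F^\lambda=r(1-r)(\alpha_1\lambda-1)\frac{\|Pg_1\|^2}{\|g_1\|^2}.$$

Since $\mu<1/\alpha_1<L$, we get $J<0$ and $F^L>0>F^\mu$. By continuity, for small $\alpha_2>0$ there is $\delta>0$ such that the actual run has $J_6\le-2\delta$ and $F_6^L>0>F_6^\mu$ for all large $k_0$.

As $k_0\to\infty$, $\sup_{k\ge6}\varepsilon_k\to0$. So, for large $k_0$, Lemma 6 with $\mathcal B\subset(-2\delta,-\delta)$ gives $J_k\le-\delta$ for all $k\ge6$. Lemma 8 then gives $F_k^L>0>F_k^\mu$ for all $k\ge6$.

The run is infinite because $\ell_k\ne0$ for $k\ge5$. Step $k$ lowers $f$ by $(1-\ell_{k+1}^2)/(2p_k^TAp_k)$, so $x_k\to x^*$ as in Corollary 1. Thus Assumption 1 holds with $J_\infty<0$. The last assertion of Lemma 9 now shows that $\mu,L\in[\lambda_-,\lambda_+]$. □

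The second statement shows that both the error and the spectral parameter are needed. Part (i) is Powell's observation [5].

**Proposition 1.** *For every $\rho_0<1$, there are a point $x_1\in R^2$ and a smooth $f$, equal to $\|x\|^2/2$ outside a small disc around $x_1$, such that the following hold after an exact first step.*

(i) *With exact steps, $\|g_{k+1}\|\ge\rho_0\|g_k\|$ for all $k\ge2$.*

(ii) *The same holds with $\ell_k=k^{-3/4}$ for $k\ge3$, if $\theta_k$ is replaced by $1$.*

(iii) *With these errors and $\theta_k$ as in (2), $\|g_{k+1}\|/\|g_k\|\to0$.*

**Proof.** Let $x_1=(-3,1)$. Add to $\|x\|^2/2$ a smooth function bounded by $1$ and supported within distance $1/2$ of $x_1$, chosen so that $g_1=(-\epsilon,0)$. The exact step gives $x_2=(0,1)$, and all later steps are taken in the unit disc.

Put $Z_k=\det(g_k,p_k)^2=\|g_k\|^2\|p_k\|^2-1$, so that $Z_2=\epsilon^{-2}$. Formula (5) also holds with $\theta_k=1$. Together with (8), it gives

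$$Z_{k+1}=r_{k+1}^2Z_k,\qquad\frac{\|g_{k+1}\|^2}{\|g_k\|^2}=\frac{Z_k+\ell_{k+1}^2}{Z_k+1}.$$

In (i), $r_k=1$, so $Z_k=\epsilon^{-2}$. In (iii), $Z_k\to0$ by (7).

In (ii), write $\tau_k=k^{-3/4}$. Now $q_k=1-s_k\ell_k/m_k\ge1/(1+\ell_k)$, so $m_k\le1+\tau_{k-1}$. As long as $Z_{k-1}\ge1$, we have $1/s_k=1+\tau_k^2/Z_{k-1}\le1+\tau_k^2$, and hence

$$1/r_k=m_k/s_k-\tau_k\le1+(\tau_{k-1}-\tau_k)+2\tau_k^2.$$

The product of the right-hand sides converges. By induction, $Z_k\ge c\epsilon^{-2}$ for all $k\ge2$ when $\epsilon$ is small, with $c$ independent of $\epsilon$. Taking $\epsilon$ small enough proves (i) and (ii). □

## 5. Discussion of Results

(i) In [1], the choice $\theta_k>1$ is motivated by a larger decrease. Our analysis shows a cumulative effect. Exact steps on a quadratic conserve $J$ and $F^\lambda$, so a bad state persists. The spectral parameter makes these quantities drift, and the drift ends in superlinear convergence or at the parameters (4).

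(ii) The steps are admissible in the usual sense. By (H2) and the proof of Lemma 2, they eventually satisfy the strong Wolfe conditions for any fixed constants with Armijo constant below $1/2$.

(iii) The results are asymptotic. We give no bound on the transient phase, and we claim no advantage over periodic restarts, which are superlinear in finite dimension [6].

## 6. Conclusions

Under Assumption 1, the JYJLL method is either R-superlinear or asymptotically a heavy-ball method tuned optimally to two eigenvalues of the Hessian. Its worst asymptotic factor is exactly $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Two questions remain open. The first is whether the pair is $(\mu,L)$ for almost every starting point, without the start-up of Theorem 2 and for nonquadratic $f$. The second is what happens when the errors change sign.
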